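# Byzantine Tolerant Stochastic Gradient Descent against an Omniscient Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** When most workers in a learning network are Byzantine, an honest worker can still keep its own model and treat its own data as the ground truth. This work determines what it can gain from the others if the attackers know all the honest data. Let $p$ of $N$ workers be Byzantine. Over point-to-point links, no protocol has a smaller worst-case error than training alone once $p\ge (N-1)/2$, even for Gaussian data. If messages are broadcast or signed, no such threshold exists. For every $p<N$, a polynomial-time, serverless, asynchronous stochastic gradient descent (SGD) algorithm is proposed for smooth $\lambda$-strongly convex losses. With exact local gradients, the mean squared distance from the honest models to the all-honest solution is at most $\frac{p}{N-p}\frac{\sigma^2}{\lambda^2}$ plus an exponentially decaying term. Here $\sigma^2$ is the spectral norm of the covariance of the honest gradients at that solution. The coefficient $\frac{p}{N-p}$ cannot be improved at any Byzantine fraction. For high-dimensional i.i.d. data, the network is worth $\Theta((N-p)^2/N)$ honest workers, so linear speedup survives any fixed fraction of omniscient attackers. The price of not knowing $p$ is also determined up to a constant.

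## I. Introduction

Training data are increasingly spread over many devices, none of which holds enough to fit a large model. Collaboration lets each device approach the accuracy of the pooled data. It also exposes each device to Byzantine workers, which may send anything.

Most defenses assume an honest majority [2]–[7]. Jin, He and Dai [1] proposed a setting without this assumption. There is no server, the workers update asynchronously, and each keeps a model of its own and screens the others with its local information. The attackers see the honest models and may tailor their replies to each requester. Performance is averaged over the honest workers. In the experiments of [1], the accuracy exceeds a "non-collaborative" baseline and approaches an "all honest" baseline. The convergence bounds, however, do not establish a gain over training alone.

Such a gain is in doubt when the attackers are *omniscient*, as is commonly assumed in Byzantine learning. Attackers who know a worker's data can fabricate a group of peers that fits these data exactly as well as the honest group does. This work gives a sharp account of that situation. Write $k=N-p$.

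1. **Point-to-point links give no gain.** If $p\ge k-1$, the attackers can deceive all the honest workers at once, however many rounds are used (Theorem 4).
2. **Broadcast restores the gain for every $p<N$.** An asynchronous algorithm reaches error $\frac pk\frac{\sigma^2}{\lambda^2}$ at a linear rate (Theorems 1 and 2). Training alone pays for the *trace* of the gradient covariance, which can be $(k-1)\sigma^2$. No hidden validation data or knowledge of $\sigma$ is needed.
3. **The coefficient $p/k$ is exact**, even for i.i.d. Gaussian data and with a trusted server (Theorem 5). With $M$ samples per worker in dimension $d\ge k\ge\sqrt N$, the optimal error is of order $\frac dM\cdot\frac N{k^2}$.
4. **Adaptation to an unknown $p$ is impossible** in the worst case. Overestimating $p$ gives the best tradeoff up to a constant (Theorems 3 and 6).

The main tool is a mixing rule that returns one vector per worker. On *every* group of at least $k$ workers, its outputs fit the inputs as well as the group's own mean does, even after a nuclear norm penalty is added.

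Section II fixes the notation and Section III states the problem. Section IV presents the algorithms. Section V gives the attacks that prove the lower bounds. Section VI discusses related works, and Section VII concludes.

## II. Preliminaries and Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. They satisfy $\|AB\|_*\le\|A\|_F\|B\|_F$.

**Definition 1.** A function $g$ is $\lambda$-strongly convex and $L$-smooth if, for all $u,v$,
$$\tfrac\lambda2\|u-v\|^2\le g(u)-g(v)-\langle\nabla g(v),u-v\rangle\le\tfrac L2\|u-v\|^2 .$$

A family $y=(y^1,\dots,y^N)$ of vectors in $\mathbb R^d$ is identified with an $N\times d$ matrix. For $S\subseteq[N]$, let $\operatorname{avg}_S$ denote the average over $i\in S$, and put
$$\bar y_S=\operatorname{avg}_S y^i,\qquad C_S(y)=\operatorname{avg}_S\,(y^i-\bar y_S)(y^i-\bar y_S)^\top,\qquad R_S(y)=\operatorname{tr}\big(C_S(y)^{1/2}\big).$$
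The quantity $R_S(y)$ is the nuclear norm of the matrix with rows $(y^i-\bar y_S)/\sqrt{|S|}$, $i\in S$. Hence $R_S^2$ is convex. By the duality of the spectral and nuclear norms, if $\|\operatorname{avg}_S u^i(u^i)^\top\|\le s^2$, then
$$\|\bar u_S\|\le s\qquad\text{and}\qquad\big|\operatorname{avg}_S\langle u^i,y^i-\bar y_S\rangle\big|\le s\,R_S(y).\tag{1}$$

Two standard bounds for a random $h\times d$ matrix $G$ are used [12]. If $\mathbb E e^{u^\top Gv}\le e^{s^2\|u\|^2\|v\|^2/2}$ for all $u,v$, then
$$\mathbb E\|G\|^2=O\big(s^2(h+d)\big).\tag{2}$$
If the entries are independent standard Gaussians, then $\mathbb E\|G\|^2\le(\sqrt h+\sqrt d)^2+1$.

## III. Problem Formulation

There are $N$ workers, of which at most $p$ are Byzantine, where $1\le p\le N-1$. Throughout,
$$k=N-p,\qquad \kappa=p/k .$$
The honest set $\mathcal H$ has size $h\ge k$. Worker $i\in\mathcal H$ has a local empirical risk $f_i:\mathbb R^d\to\mathbb R$ that is $\lambda$-strongly convex and $L$-smooth. Let $F=\operatorname{avg}_{\mathcal H}f_i$. Its minimizer $w^*$ is the *all-honest solution*. The honest data enter the error floor only through
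$$\sigma_{\mathcal H}^2=\big\|\operatorname{avg}_{\mathcal H}\nabla f_i(w^*)\nabla f_i(w^*)^\top\big\| .$$
Each honest worker outputs one model $\hat w^i$. As in [1], the error is averaged over these workers:
$$\mathcal E(c)=\operatorname{avg}_{\mathcal H}\|\hat w^i-c\|^2 .$$
A worker that trains alone obtains the minimizer of $f_i$, which lies within $\|\nabla f_i(w^*)\|/\lambda$ of $w^*$. These gradients sum to zero, so their covariance has rank at most $h-1$. Training alone therefore gives $\mathcal E(w^*)\le(h-1)\sigma_{\mathcal H}^2/\lambda^2$.

The Byzantine workers collude and know all honest data and models. This adversary is stronger than that of [1], which is only assumed to see the models. Two kinds of communication are compared.

- **Point-to-point.** A receiver knows who sent each message, but a Byzantine worker may tell different workers different things. This is the model of [1].
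- **Broadcast.** There is a board with one entry per worker. Only worker $i$ can change entry $i$, and at each step all honest workers see the same board. A shared medium provides this. So do unforgeable signatures on links with bounded delay, for any number of Byzantine workers [10].

Computation is asynchronous. Every honest worker is active at least once in any $\tau$ consecutive steps, and the schedule is otherwise arbitrary. Under the Poisson clocks of [1], one uniformly random worker is active per step. By a union bound, the condition then holds for $T$ steps with $\tau=\lceil N\ln(NT/\delta)\rceil$, with probability at least $1-\delta$. Byzantine entries may change at every step.

In the *Gaussian model*, each honest worker has $M$ independent samples $\zeta\sim\mathcal N(\mu,I_d)$, and the loss is $\frac12\|w-\zeta\|^2$. Training alone returns the local sample mean $X^i$, and $w^*=\bar X_{\mathcal H}$. The law of a local dataset given its mean does not depend on $\mu$. A sample from this law is called *a dataset with mean $X^i$*.

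## IV. Proposed Algorithms

Both algorithms use broadcast. Following [1], the cases of known and unknown $p$ are treated in turn.

### A. Scenario 1: $p$ is known

A single aggregate cannot serve all the groups that might be honest, since they may be disjoint and far apart. The next theorem shows that one vector per worker can.

**Theorem 1.** *For every $x\in\mathbb R^{N\times d}$ and $\varepsilon\ge0$, there is $y\in\mathbb R^{N\times d}$ such that*
$$\operatorname{avg}_S\|x^i-y^i\|^2+\frac1\kappa R_S(y)^2\le\operatorname{avg}_S\|x^i-\bar x_S\|^2+\varepsilon^2\qquad\text{for all }S\text{ with }|S|\ge k.\tag{3}$$
*For $\varepsilon>0$, such a $y$ can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* The subsets are first relaxed to a convex set. Let $\mathcal W$ consist of the symmetric $N\times N$ matrices $W$ such that, with $q_i=\sum_jW_{ij}$,
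$$W\succeq0,\qquad W_{ij}\ge0,\qquad \sum_iq_i=1,\qquad kW_{ii}\le q_i .$$
Put $D=\operatorname{diag}(q)$ and $\Lambda=D-W$. The matrix $\Lambda$ is a graph Laplacian, so $\Lambda\succeq0$. Define
$$\Phi(y,W)=\sum_iq_i\|x^i-y^i\|^2+\frac1\kappa\|\Lambda^{1/2}y\|_*^2-\operatorname{tr}(x^\top\Lambda x).$$
If $|S|\ge k$, then $W_S=\mathbf 1_S\mathbf 1_S^\top/|S|^2$ belongs to $\mathcal W$, and (3) says that $\Phi(y,W_S)\le\varepsilon^2$.

The function $\Phi$ is continuous and convex in $y$. It is concave in $W$, because
$$\|\Lambda^{1/2}y\|_*^2=\inf\{\operatorname{tr}(A^{-1}y^\top\Lambda y):A\succ0,\ \operatorname{tr}A=1\}$$
is an infimum of linear functions of $W$. Restrict each $y^i$ to a closed ball that contains all the $x^j$. By the minimax theorem, it suffices to find, for each $W\in\mathcal W$, some $y$ with $\Phi(y,W)\le0$.

Fix $W$. An index with $q_i=0$ does not affect $\Phi$ and is dropped. Take $y=D^{-1}Wx$, whose rows are convex combinations of the $x^j$. Put
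$$B=D^{-1/2}WD^{-1/2},\qquad Z=D^{1/2}x,\qquad Q=B^{1/2}(I-B)^{1/2}Z .$$
Here $0\preceq B\preceq I$, since $W\succeq0$ and $\Lambda=D^{1/2}(I-B)D^{1/2}\succeq0$. Also $D^{1/2}y=BZ$. Therefore
$$\sum_iq_i\|x^i-y^i\|^2-\operatorname{tr}(x^\top\Lambda x)=\operatorname{tr}Z^\top\big[(I-B)^2-(I-B)\big]Z=-\|Q\|_F^2 .$$
The unit vector $v=D^{1/2}\mathbf 1$ satisfies $Bv=v$. Thus $B_0=B-vv^\top$ is positive semidefinite, and
$$\operatorname{tr}B_0=\sum_i\frac{W_{ii}}{q_i}-1\le\frac Nk-1=\kappa .$$
The columns of $Q$ are orthogonal to $v$, and $B^{1/2}$ agrees with $B_0^{1/2}$ on $v^\perp$. Hence
$$\|\Lambda^{1/2}y\|_*=\|(I-B)^{1/2}BZ\|_*=\|B_0^{1/2}Q\|_*\le\sqrt\kappa\,\|Q\|_F .$$
This gives $\Phi(y,W)\le0$ and proves existence.

For the computation, let $\eta=1/(2N^2)$. The matrix $(1-\eta)\mathbf 1\mathbf 1^\top/N^2+\eta I/N$ satisfies every inequality defining $\mathcal W$ with slack at least $1/(2N^3)$. So $\mathcal W$ is bounded and contains a known ball of inverse polynomial radius in its affine hull. Approximate membership in $\mathcal W$ and the value of $\Phi$ are computable in polynomial time. Under these conditions, the ellipsoid method solves convex minimization to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$ [13, Ch. 4]. One application evaluates the convex function $y\mapsto\max_W\Phi(y,W)$, and a second minimizes it. ∎

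Denote the output by $\operatorname{Mix}(x)$.

**Remark 1.** Expanding the left side of (3) around $\bar x_S$ and using (1) gives
$$\operatorname{avg}_S\|y^i-\bar x_S\|^2\le2\|C_S(x)\|^{1/2}R_S(y)-\frac{R_S(y)^2}{\kappa}+\varepsilon^2\le\frac p{N-p}\|C_S(x)\|+\varepsilon^2.\tag{4}$$
Thus $\operatorname{Mix}$ is a robust aggregation rule whose coefficient is finite for all $p<N$.

The workers hold different models, so their gradients are not estimates of a common vector. In Algorithm 1, each worker instead posts the minimizer of a quadratic lower model of its own risk.

> **Algorithm 1: Byzantine tolerant SGD with a known bound $p$**
>
> 1. Set $\gamma=\lambda/(16\tau L)$. Every honest worker $i$ starts at a common point $w_0^i=w_0$. It computes an estimate $g$ of $\nabla f_i(w_0)$ and posts $w_0-g/\lambda$.
> 2. For $t=0,\dots,T-1$, let $x_t$ be the board and perform steps 3 and 4.
> 3. With $y_t=\operatorname{Mix}(x_t)$, every honest worker sets $w^i_{t+1}=(1-\gamma)w^i_t+\gamma y^i_t$.
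> 4. Every active honest worker computes an estimate $g$ of $\nabla f_i(w^i_{t+1})$ and replaces its entry by $w^i_{t+1}-g/\lambda$.
> 5. Worker $i$ outputs $\hat w^i=w^i_T$.

An idle worker may postpone step 3 and replay the board when it next becomes active. Let $\xi^i_t$ be the error of the gradient estimate behind the entry $x^i_t$, and put
$$\nu_t^2=\big\|\operatorname{avg}_{\mathcal H}\xi^i_t(\xi^i_t)^\top\big\| .$$
These errors may be biased, dependent and known to the attackers.

**Theorem 2.** *Suppose that $\mathbb E\sigma_{\mathcal H}^2\le\sigma^2$ and $\mathbb E\nu_t^2\le\nu^2$ for all $t$. Under any attack by at most $p$ workers, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(w^*)\le r^2+\frac L\lambda\,e^{-\lambda T/(32\tau L)}\,\mathbb E\|w_0-w^*\|^2,\qquad r=\frac{\sqrt\kappa\,(\sigma+\nu)+4\nu}{\lambda}+\varepsilon .$$
*In particular, $r^2=\frac p{N-p}\frac{\sigma^2}{\lambda^2}$ when $\nu=\varepsilon=0$.*

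*Proof.* By continuity, assume $\sigma,\nu>0$, and put $\theta=\nu/(\sigma+\nu)$. All averages, and $R$, are taken over $\mathcal H$.

At step $t$, let $z^i$ be the point at which worker $i$ last estimated its gradient. Let $n^i\in\{0,\dots,\tau-1\}$ be the number of steps since then. Define
$$\ell^i(u)=f_i(z^i)+\langle\nabla f_i(z^i),u-z^i\rangle,\qquad a^i=w^i_t-z^i,\qquad b^i=y^i_t-z^i,$$
$$K^i=L(2-n^i/\tau),\qquad U^i_t=\ell^i(w^i_t)+K^i\|a^i\|^2 .$$
The potential is
$$\Psi_t=\frac2\lambda\big(\operatorname{avg}U^i_t-F(w^*)\big)+\frac{1-\theta}\kappa R(w_t)^2+\frac{\kappa\sigma_{\mathcal H}^2}{(1-\theta)\lambda^2}.$$

*The potential bounds the error.* Since $K^i\ge L\ge\lambda$, smoothness gives $U^i_t\ge f_i(w^i_t)+\frac\lambda2\|a^i\|^2$. The gradients $\nabla f_i(w^*)$ average to zero, so strong convexity and (1) give
$$\operatorname{avg}f_i(w^i_t)-F(w^*)\ge-\sigma_{\mathcal H}R(w_t)+\tfrac\lambda2\operatorname{avg}\|w^i_t-w^*\|^2 .$$
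The last two terms of $\Psi_t$ sum to at least $2\sigma_{\mathcal H}R(w_t)/\lambda$. Hence
$$\Psi_t\ge\operatorname{avg}\|w^i_t-w^*\|^2+\operatorname{avg}\|a^i\|^2\ge\tfrac12\operatorname{avg}\|z^i-w^*\|^2.\tag{5}$$

*One step of one worker.* Let $K'=K^i-L/\tau$. Then $L\le K'\le K^i(1-\frac1{2\tau})$, and
$$U^i_{t+1}\le\ell^i(w^i_{t+1})+K'\|(1-\gamma)a^i+\gamma b^i\|^2 .$$
This is an equality if the worker is idle. If it is active, then $U^i_{t+1}=f_i(w^i_{t+1})$, and the inequality follows from smoothness. By Young's inequality,
$$\|(1-\gamma)a^i+\gamma b^i\|^2\le\frac{(1-\gamma)^2\|a^i\|^2}{1-1/(2\tau)}+2\tau\gamma^2\|b^i\|^2 .$$
Since $\ell^i$ is affine, $K'\le2L$ and $4\tau L\gamma=\lambda/4$, it follows that
$$U^i_{t+1}\le(1-\gamma)U^i_t+\gamma\big[\ell^i(y^i_t)+\tfrac\lambda4\|b^i\|^2\big].\tag{6}$$

*The mixing step.* The honest entries are $x^i_t=z^i-(\nabla f_i(z^i)+\xi^i_t)/\lambda$. Up to a term that does not depend on $u$,
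$$\tfrac\lambda2\|u-x^i_t\|^2\quad\text{equals}\quad\ell^i(u)+\tfrac\lambda2\|u-z^i\|^2+\langle\xi^i_t,u\rangle .$$
Apply (3) with $S=\mathcal H$, and replace $\bar x_S$ by $w^*$, which can only increase the right side. Strong convexity gives $\ell^i(w^*)+\frac\lambda2\|w^*-z^i\|^2\le f_i(w^*)$. With $\beta^2=\operatorname{avg}\|b^i\|^2$, the result is
$$\frac2\lambda\big(\operatorname{avg}\ell^i(y^i_t)-F(w^*)\big)+\beta^2+\frac{R(y_t)^2}\kappa\le\frac2\lambda\operatorname{avg}\langle\xi^i_t,w^*-y^i_t\rangle+\varepsilon^2.\tag{7}$$
By (1) and (5),
$$\operatorname{avg}\langle\xi^i_t,w^*-y^i_t\rangle\le\nu_t\big(\|w^*-\bar y_t\|+R(y_t)\big)\le\nu_t\big(\sqrt{2\Psi_t}+\beta+R(y_t)\big).\tag{8}$$

*The recursion.* Combine (6)–(8) with the convexity of $R^2$ and the inequalities
$$\frac{2\nu_t\beta}\lambda-\frac{\beta^2}2\le\frac{2\nu_t^2}{\lambda^2},\qquad\frac{2\nu_tR(y_t)}\lambda-\frac{\theta R(y_t)^2}\kappa\le\frac{\kappa\nu_t^2}{\theta\lambda^2}.$$
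On every sample path,
$$\Psi_{t+1}\le(1-\gamma)\Psi_t+\gamma\Big[\frac\kappa{\lambda^2}\Big(\frac{\sigma_{\mathcal H}^2}{1-\theta}+\frac{\nu_t^2}\theta\Big)+\frac{2\nu_t^2}{\lambda^2}+\varepsilon^2+\frac{2\sqrt2\,\nu_t}\lambda\sqrt{\Psi_t}\Big].$$
Put $\eta=\sqrt2\,\nu/(\lambda r)$, which is less than $1/2$. By Cauchy–Schwarz, the last term in the bracket has expectation at most $2\eta r\sqrt{\mathbb E\Psi_t}\le\eta(\mathbb E\Psi_t+r^2)$. The other terms have total expectation at most
$$\frac{\kappa(\sigma+\nu)^2+2\nu^2}{\lambda^2}+\varepsilon^2\le r\Big(r-\frac{2\sqrt2\,\nu}\lambda\Big)=(1-2\eta)r^2 .$$
Therefore
$$\mathbb E\Psi_{t+1}-r^2\le\big(1-\gamma(1-\eta)\big)(\mathbb E\Psi_t-r^2).$$
At $t=0$ all models coincide, so the term $R$ vanishes and $\mathbb E\Psi_0-r^2\le\frac L\lambda\mathbb E\|w_0-w^*\|^2$. Iterating and applying (5) proves the theorem. ∎

**Corollary 1.** *Let each honest worker hold $M$ i.i.d. samples $\zeta$, with a $\lambda$-strongly convex and $L$-smooth loss $f(\cdot,\zeta)$. Let $w^\circ$ minimize the population risk, and assume $\mathbb Ee^{\langle v,\nabla f(w^\circ,\zeta)\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. With exact local gradients,*
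$$\limsup_{T\to\infty}\mathbb E\,\mathcal E(w^\circ)=O\Big(\frac{s^2}{\lambda^2M}\Big(\frac{Nd}{k^2}+\frac pk\Big)+\varepsilon^2\Big).$$

*Proof.* Let $\bar g=\nabla F(w^\circ)$ and $\tilde f_i=f_i-\langle\bar g,\cdot\rangle$. The average of the $\tilde f_i$ is minimized at $w^\circ$. The execution is also an execution on the $\tilde f_i$, with gradient errors $\xi^i_t=\bar g$. Theorem 2 applies with $\nu^2=s^2d/(kM)$ and, by (2), with $\sigma^2=O(s^2(1+d/k)/M)$. Finally, $1+\kappa=N/k$. ∎

**Remark 2.** For $d\ge k$, this is the rate of $k^2/N$ honest workers that pool their data. With 90% of the network Byzantine, the speedup is still $\Omega(N)$. Mini-batch noise is reduced by the same factor. Indeed, suppose that the schedule is fixed and that each gradient error is centered and $s/\sqrt m$-sub-Gaussian given the past, where $m$ is the batch size. Then (2) gives $\nu^2=O(s^2(1+d/k)/m)$.

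### B. Scenario 2: $p$ is unknown

Now only a scale $\Gamma$ with $h\sigma_{\mathcal H}^2\le\Gamma^2$ is known. This bounds the spectral norm of the matrix of honest gradients at $w^*$. In the Gaussian model with $d\ge N$, one may take $\Gamma^2=O(d/M)$ with high probability, whatever $h$ is.

> **Algorithm 2: Byzantine tolerant SGD without a bound on the attackers**
>
> 1. Choose $k_0<N$, the smallest honest group that is to benefit from collaboration.
> 2. Run Algorithm 1 with $p=N-k_0$.
> 3. Worker $i$ outputs the projection of $w^i_T$ onto the ball of radius $\Gamma/\lambda$ around the minimizer of $f_i$.

**Theorem 3.** *For any number of attackers, Algorithm 2 gives $\|\hat w^i-w^*\|\le2\Gamma/\lambda$ for every honest $i$. If $h\ge k_0$ and $\nu=\varepsilon=0$, then also*
$$\limsup_{T\to\infty}\mathcal E(w^*)\le\frac{N-k_0}{k_0h}\cdot\frac{\Gamma^2}{\lambda^2}.$$

*Proof.* Each honest gradient at $w^*$ has norm at most $\Gamma$, so each ball contains $w^*$. This proves the first claim. It also shows that the projection does not increase the distance to $w^*$. The second claim then follows from Theorem 2 with $\sigma^2=\Gamma^2/h$. ∎

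**Remark 3.** Knowing $h$ would allow $k_0=h$, which improves this bound by a factor of at least $h/k_0$. Section V-C shows that such a loss cannot be avoided.

## V. Limits under Different Attacks

The results of this section hold for all randomized protocols with finitely many rounds, with no limit on computation or message length. Workers may even exchange raw data. A random schedule is treated as public randomness. In the first two subsections, exactly $p$ workers are Byzantine and $k\ge2$. In the Gaussian model, suprema are over $\mu$, $\mathcal H$ and the attack.

### A. The "Mirror" Attack on Point-to-Point Links

The attackers show each honest worker the reflection of the honest group through that worker's own local mean. The honest workers may compare what they were told, so each reflected group must be attacked in the same way in turn. This leads to a covering argument in the style of Fischer, Lynch and Merritt [14].

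**Theorem 4.** *Let $p\ge k-1$. In the Gaussian model, every point-to-point protocol satisfies*
$$\sup\mathbb E\,\mathcal E(\mu)\ge\frac dM,\qquad\sup\mathbb E\,\mathcal E(w^*)\ge\Big(1-\frac1k\Big)\frac dM .$$
*These are exactly the errors of training alone.*

*Proof.* Let $n=2k-1$. Workers outside $[n]$ are always Byzantine and silent. A *world* is a triple $\omega=(S,\mu,(X^j)_{j\in S})$ with $S\subset[n]$ and $|S|=k$. For $i\in S$, let $\phi$ be the increasing bijection from $S\setminus\{i\}$ to $[n]\setminus S$. The mirror world $\pi_i\omega$ is given by
$$S'=([n]\setminus S)\cup\{i\},\qquad\mu'=2X^i-\mu,\qquad X'^{\,i}=X^i,\qquad X'^{\,\phi(j)}=2X^i-X^j .$$
The map $\pi_i$ is an involution. Let the target $c(\omega)$ be $\mu$ or $\bar X_S$. In both cases, $c(\pi_i\omega)=2X^i-c(\omega)$.

*A network on a tree.* Grow a $k$-regular tree from $\omega$, in which each world $\omega'$ is joined to $\pi_i\omega'$ by an edge labeled $i$, for every $i$ in its set. On each edge labeled $i$, place a copy of worker $i$ that follows the protocol. It has its own private coins and an independent dataset with mean $X^i$, a value on which both endpoints agree.

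The sets at the two endpoints cover $[n]$ and meet only in $i$. So for each $j\in[n]\setminus\{i\}$, exactly one adjacent edge is labeled $j$. Connect the copy's link for worker $j$ to the copy on that edge. This wiring is symmetric, and it defines an execution of the protocol on the tree.

*The attack.* Suppose that the real honest set and local means are those of $\omega$. The honest workers play the copies on the $k$ edges at the root, and the attackers simulate all other copies. This is possible for three reasons. Every link from a root copy to a simulated copy leads to a label outside $S$. All means in the tree are determined by the honest means. Only finitely many copies affect the root within finitely many rounds.

Let $e(\omega,i)$ be the expected value of $\|\hat w^i-c(\omega)\|^2$ under this attack, given $\omega$. The tree grown from $\pi_i\omega$ is the same tree with a different root. Hence $\hat w^i$ has the same law in the two worlds. By the parallelogram law,
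$$e(\omega,i)+e(\pi_i\omega,i)\ge2\|X^i-c(\omega)\|^2.\tag{9}$$

*Averaging.* Draw $S$ and $i\in S$ uniformly. Draw $\mu\sim\mathcal N(0,\beta^2I)$ and independent residuals $X^j-\mu\sim\mathcal N(0,I/M)$. The map $\pi_i$ preserves the law of $(S,i)$. It negates and relabels the residuals, and it shifts $\mu$ by $2(X^i-\mu)$. Thus the total variation distance between the laws of $(\omega,i)$ and $(\pi_i\omega,i)$ tends to zero as $\beta\to\infty$. Truncating both terms of (9) at a level $K$ gives
$$2\sup\mathbb E\,\mathcal E(c)\ge\mathbb E\min\{2\|X^i-c(\omega)\|^2,K\}.$$
Letting $K\to\infty$ completes the proof. ∎

**Remark 4.** The attack simulates copies of honest identities, which signatures prevent. Even with broadcast, however, the attackers can run the protocol on the data of $\pi_i\omega$ for one chosen $i$, and (9) then holds for that worker. A gain can therefore be promised on average, but not to every worker.

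### B. The "Overlap" Attack on Arbitrary Networks

Here the attackers follow the protocol on fabricated data, chosen so that several overlapping groups all look honest. No communication primitive, and no trusted server, helps against this attack.

**Theorem 5.** *Put $\kappa'=\kappa$ if $p<k$, and $\kappa'=\frac14\min\{\kappa,k-1\}$ if $p\ge k$. The following hold for every protocol.*

*(a) If $d\ge N$, then for every $\sigma$ there is a quadratic instance with $\sigma_{\mathcal H}=\sigma$ and $\mathbb E\,\mathcal E(w^*)\ge\kappa'\sigma^2/\lambda^2$.*

*(b) In the Gaussian model, in every dimension,*
$$\sup\mathbb E\,\mathcal E(w^*)\ge\kappa'\frac d{kM},\qquad\sup\mathbb E\,\mathcal E(\mu)\ge(1+\kappa')\frac d{kM}.$$

*Moreover, for every rational $\kappa\ge1$, there are infinitely many pairs $(N,p)$ with $p/k=\kappa$ for which (a) and (b) hold with $\kappa'=\kappa$.*

*Proof.* A *configuration* consists of $k$-element sets $S_1,\dots,S_m\subseteq[N]$ and Euclidean points $a_i$, such that $\|a_i-a_j\|^2=2$ whenever $i\ne j$ lie in a common set. Workers in no set stay silent. Let $c_b$ be the centroid of the points of $S_b$. The *value* of the configuration is
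$$V=\frac1m\sum_i\min_w\sum_{b:\,i\in S_b}\|w-c_b\|^2 .$$
It is first shown that (a) and (b) hold with $V$ in place of $\kappa'$. Three configurations are then constructed.

*Reduction for (a).* Embed the points in $\mathbb R^d$. Let every worker in $\bigcup_bS_b$ follow the protocol with
$$f_i(w)=\frac\lambda2\Big\|w-\frac{\sigma\sqrt k}{\lambda}a_i\Big\|^2 .$$
This execution is consistent with $\mathcal H=S_b$ for every $b$. The points of $S_b$ form a regular simplex whose covariance has norm $1/k$, so $\sigma_{\mathcal H}=\sigma$. The errors for the $m$ choices of $\mathcal H$ average to at least $V\sigma^2/\lambda^2$.

*Reduction for (b).* Let $G$ have $d$ rows and independent $\mathcal N(0,1/M)$ entries. Let $\Theta\sim\mathcal N(0,\beta^2I)$ be independent of $G$. In an ideal execution, every worker in $\bigcup_bS_b$ follows the protocol on a dataset with mean $X^i=\Theta+Ga_i$. Let $\mathcal E_b=\operatorname{avg}_{S_b}\|\hat w^i-\bar X_{S_b}\|^2$. Let $\bar c_i$ be the mean of the $c_b$ with $i\in S_b$. Then
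$$\frac1m\sum_b\mathcal E_b\ge J:=\frac1{mk}\sum_i\sum_{b:\,i\in S_b}\|G(c_b-\bar c_i)\|^2,\qquad\mathbb EJ=\frac{Vd}{kM}.$$
Consequently, $\frac1m\sum_b\min\{\mathcal E_b,mK\}\ge\min\{J,K\}$ for every $K$.

Now let $\mathcal H=S_b$ hold real data, with $\mu\sim\mathcal N(0,\beta^2I)$. The attackers draw their means from the ideal conditional law given the honest means, and follow the protocol on datasets with these means.

Because $S_b$ is a regular simplex, the centered family $(X^i-\bar X_{S_b})_{i\in S_b}$ has the same law in both executions. In each execution, $\bar X_{S_b}$ is an $\mathcal N(0,\beta^2I)$ vector plus a shift. That vector is independent of the shift and of the centered family, whose joint law does not depend on $\beta$. So the laws of the honest means, and hence of the two executions, approach each other in total variation as $\beta\to\infty$. Letting $\beta\to\infty$ and then $K\to\infty$ gives the first bound.

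For the second bound, let $\hat\mu$ be the posterior mean of $\mu$ given the honest data. The outputs are independent of $\mu$ given these data, so
$$\mathbb E\,\mathcal E(\mu)=\mathbb E\,\mathcal E(\hat\mu)+\mathbb E\|\hat\mu-\mu\|^2 .$$
As $\beta\to\infty$, the last term tends to $d/(kM)$, and $\mathbb E\|\hat\mu-w^*\|^2\to0$.

*Building configurations from blocks.* Suppose that each set is a union of disjoint blocks, and that each block has a center. Suppose also that two blocks of sizes $n,n'$ in a common set have centers at squared distance $1/n+1/n'$. Take orthonormal vectors $u_i$ orthogonal to all the centers. Let $a_i$ be the center of its block, plus $u_i$, minus the mean of the $u_j$ over that block. This is a configuration, and the mean of each block is its center.

*First configuration: $p<k$.* Place blocks of sizes $p$, $k-p$, $p$ at the points $-\chi,0,\chi$ of a line, where $\chi^2=\frac1p+\frac1{k-p}$. Each of the two sets is the middle block together with one outer block. The centroids are $\pm\chi p/k$, so $V=(k-p)(\chi p/k)^2=\kappa$.

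*Second configuration: any $p\ge k$.* Let $m=\min\{k,\lfloor N/k\rfloor\}$, and let $e_1,\dots,e_k$ be orthonormal. Assign one worker to each distinct point $e_b+e_j$ with $b\le m$ and $j\le k$. This uses at most $mk\le N$ workers. Let $S_b$ consist of the points $e_b+e_j$, $j\le k$. Then $c_b-c_{b'}=e_b-e_{b'}$, and each pair of sets shares one worker, which lies in no other set. Hence
$$V=\frac1m\binom m2=\frac12\min\{k-1,\lfloor\kappa\rfloor\}\ge\frac14\min\{k-1,\kappa\}.$$

*Third configuration: rational $\kappa\ge1$.* Let $m=\lfloor2\kappa\rfloor+2\ge4$. For $\rho>0$, put $A=m+(m-2)\rho$ and $A'=m+(m-4)\rho$. As $\rho$ varies, $(m-1)A'/(2A)$ covers the interval $\big(\frac{(m-1)(m-4)}{2(m-2)},\frac{m-1}2\big)$, which contains $\kappa$. So there is a rational $\rho>0$ with
$$\kappa=\frac{(m-1)A'}{2A}.\tag{10}$$
Choose positive integers $n_0,n_1,n_2$ with
$$\frac{n_2}{n_1}=1+\rho,\qquad\frac{n_2}{n_0}=1-\frac4m+\frac1\rho .$$
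There are infinitely many choices. Let $e_0,\dots,e_m$ be orthonormal, and put $\bar e_b=e_b-\frac1m\sum_{j=1}^me_j$. Use the following blocks.

| Block | Belongs to | Size | Center times $\sqrt{n_2}$ |
|---|---|---|---|
| private, one for each $b$ | $S_b$ | $n_1$ | $2\bar e_b+\sqrt\rho\,e_0$ |
| shared, one for each $b<b'$ | $S_b$ and $S_{b'}$ | $n_2$ | $\bar e_b+\bar e_{b'}$ |
| core | all sets | $n_0$ | $e_0/\sqrt\rho$ |

Within a set, the squared distances between centers, multiplied by $n_2$, are:

- shared to shared: $2$;
- shared to private: $2+\rho$;
- shared to core: $2-\frac4m+\frac1\rho$;
- private to core: $2-\frac4m+\rho+\frac1\rho$.

Each equals $n_2/n+n_2/n'$, as required. Counting the workers inside and outside one set gives
$$k=n_1+(m-1)n_2+n_0=\frac{n_2A^2}{(1+\rho)A'},\qquad p=(m-1)\Big(n_1+\frac{m-2}2n_2\Big)=\frac{n_2(m-1)A}{2(1+\rho)} .$$
Thus $p/k=\kappa$ by (10). Up to a vector common to all $b$, the centroid $c_b$ equals $\chi e_b$, where
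$$\chi=\frac{2n_1+(m-2)n_2}{k\sqrt{n_2}}=\frac{2\kappa}{(m-1)\sqrt{n_2}} .$$
A worker that lies in $j$ sets contributes $\chi^2(j-1)$ to $mV$. Hence $mV=\chi^2(mk-N)=\chi^2k(m-1-\kappa)$. Using (10) once more,
$$V=\kappa\cdot\frac{4\kappa(m-1-\kappa)}{(m-1)^2}\cdot\frac k{mn_2}=\kappa\cdot\frac{m(1+\rho)A'}{A^2}\cdot\frac k{mn_2}=\kappa.\qquad∎$$

**Remark 5.** For all $N$ and $p$, the better of Algorithm 1 and training alone is within a factor of 4 of the bound in (a). Algorithm 1 meets the bound exactly whenever $p<N/2$, and for infinitely many $N$ at every larger rational Byzantine fraction.

In the Gaussian model, $\mathbb E\sigma_{\mathcal H}^2\le(1+o(1))\,d/(kM)$ as $d/k\to\infty$. In the exact cases, the minimax value of $\mathbb E\,\mathcal E(w^*)$ is therefore
$$(1+o(1))\,\frac p{(N-p)^2}\cdot\frac dM .$$
By (b) and Corollary 1, the minimax value of $\mathbb E\,\mathcal E(\mu)$ is $\Theta\big(\frac dM\min\{1,N/k^2\}\big)$ for all $d\ge k$. Over point-to-point links with $p\ge k-1$, it is $d/M$.

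### C. The Impact of Not Knowing $p$

**Theorem 6.** *Let $d\ge N$. Consider a protocol that is not told $h$, on instances with $h\sigma_{\mathcal H}^2\le\Gamma^2$. Suppose that it guarantees $\mathbb E\,\mathcal E(w^*)\le\Gamma^2/(16\lambda^2)$ whenever $h=k_0$. Then for each $h$ with $\max\{2,k_0\}\le h\le N/2$, some instance with $h$ honest workers has*
$$\mathbb E\,\mathcal E(w^*)\ge\frac1{64}\min\Big\{1,\frac N{k_0h}\Big\}\frac{\Gamma^2}{\lambda^2}.$$

*Proof.* Rescale so that $\Gamma=\lambda=1$. Let $m=\min\{h,\lfloor(N-h)/k_0\rfloor\}$, so that $m\ge\min\{h,N/(4k_0)\}$. Form $m$ disjoint groups of $k_0$ workers. Give group $b$ the risk $\frac12\|w-e_b\|^2$, with $e_1,\dots,e_m$ orthonormal. Give the remaining workers, of which there are at least $h$, the risk $\frac12\|w\|^2$. Let everyone follow the protocol.

Group $b$ could be the honest set. So it contains a worker $i_b$ with $\mathbb E\|\hat w^{i_b}-e_b\|^2\le1/16$.

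Now let $\mathcal H$ consist of $i_1,\dots,i_m$ and $h-m$ of the remaining workers. The matrix of their minimizers has spectral norm 1, and centering does not increase it. Thus $h\sigma_{\mathcal H}^2\le1$. Here $w^*=\frac1h\sum_be_b$, so $\|e_b-w^*\|\ge1-1/h\ge1/2$. By Minkowski's inequality, $\mathbb E\|\hat w^{i_b}-w^*\|^2\ge1/16$ for each $b$. Hence $\mathbb E\,\mathcal E(w^*)\ge m/(16h)$. ∎

**Remark 6.** This matches Theorem 3 up to a constant. Offering even a constant-factor gain to groups of size $k_0$ forces larger honest groups to pay the price in that theorem.

## VI. Related Works

Server-based methods [2]–[4] output one model and need an honest majority. The same holds for multi-source learning in [7], and for decentralized methods in which the honest models must agree [15]. Aggregation rules controlled by the spectral norm of the honest covariance are studied in [5], for $p<N/2$. Inequality (4) is a version of that guarantee with one output per worker. When only the average risk is strongly convex, heterogeneity can push the breakdown point below one half [6]. Here each local risk is strongly convex, as in [1].

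An arbitrary number of attackers is tolerated in [8] and [9] by testing updates on data held at a server, and in [1] by testing them on each worker's own data. Validation data that are *hidden* from the attackers can also select among candidate models [11]. The lower bounds of Section V do not apply to hidden data, and the upper bounds of Section IV do not need any.

The closest earlier work is that of Charikar, Steinhardt and Valiant [11]. The ideas of fitting one parameter per function, coupling the parameters by a trace-type penalty, and pairing that penalty with a spectral bound on the gradients are theirs. For strongly convex functions and an honest fraction $\alpha$, they obtain a list containing a point with squared error $O(S^2\log(2/\alpha)/(\alpha\lambda^2))$, where $S$ is a spectral bound that holds over the whole domain. Theorem 2 has no logarithm, attains the exact coefficient and uses gradients at $w^*$ only. It also holds for an iterative protocol in which the attackers need not answer according to any fixed functions.

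For mean estimation, lists with squared error $O(\sigma^2/\alpha)$ are computed in [16], [17], and this order is optimal [18]. If $\sigma$ is known and $p\ge N/2$, letting each worker pick the nearest element of such a list recovers (4) up to a constant factor. To the best of our knowledge, inequality (3), the exact coefficient, its attainment on i.i.d. data, and the separation between the two communication models are new.

Several tools have known origins. The set $\mathcal W$ resembles the relaxation of $k$-means in [20], and approximately low-rank reconstruction matrices are used for robust estimation in [19]. Keeping one outdated quadratic lower model per function is the device behind MISO [21]. The proof of Theorem 4 combines the covering technique of [14] with a reflection symmetry of the data.

## VII. Conclusions and Future Works

Against an omniscient Byzantine majority, the value of collaboration depends on whether an attacker can tell different workers different things. If it can, training alone is minimax optimal already in the Gaussian model. If it cannot, an asynchronous serverless algorithm attains the exact coefficient $p/(N-p)$, and linear speedup holds in high dimensions at every fixed Byzantine fraction.

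The mixing rule runs in polynomial time but solves a large convex program at every step, and it has not been tested experimentally. A fast implementation remains open, as do the exact limits for losses that are not strongly convex and for i.i.d. data with $d\ll k$.
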